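# The price of dimension and dependence for Shapley effects: minimax bounds under a bounded input density

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAFF algorithm estimates Shapley effects consistently in fixed dimension when the input density is bounded above and below. We determine how much of this guarantee any estimate can retain as the dimension $p$ grows. Let the density lie in $[1/C,C]$ for a fixed $C\ge2$, put $D=1+\log C$, and take $n=\lceil p^\alpha\rceil$ observations, where $k-1<\alpha<k$ for an integer $k$. We assume a bounded output with non-degenerate variance and a dimension-free regularity condition. As $p\to\infty$, the minimax value of the largest error over the variables is
$$\tfrac12\big(1-D^{-1/k}\big)+O\big(D^{-1/k}/k\big),$$
and it is always of order $\min(1,\log D/k)$. Hence no polynomial sample size gives uniform consistency, yet a small fixed error $\eta$ costs only $p^{\Theta(\log D/\eta)}$ observations. Statistical query algorithms with polynomially many queries need $p^{\Theta(D/\eta)}$. Both lower bounds hold when the output is a known, noiseless function of one input.

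## 1 Introduction

Variable importance is most needed when inputs are numerous and dependent. Shapley effects (Owen, 2014) suit this situation, since they divide the explained variance among the inputs whatever their dependence. Bénard, Biau, Da Veiga and Scornet (2022) estimate them from a single random forest. Their algorithm, SHAFF, has a stated cost free of the dimension once the forest is fitted, and their consistency theorem asks only that the input density be bounded above and below.

That theorem keeps the dimension fixed, so the size of the density bounds plays no role in it. We ask whether the theorem can be made uniform in the dimension, for SHAFF or any other method, and what the density bounds then cost.

**Shapley effects.** Let $\mathbf X=(X^{(1)},\dots,X^{(p)})$ be the inputs, $Y$ the output, and $v^\star(U)=\mathbb V[\mathbb E[Y|\mathbf X^{(U)}]]/\mathbb V[Y]$. Let $U_{j,q}$ be the random set that contains $j$, and each other index independently with probability $q$. By the integral formula of Owen (1972),
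$$Sh^\star(X^{(j)})=\int_0^1\mathbb E\big[v^\star(U_{j,q})-v^\star(U_{j,q}\setminus\{j\})\big]\,dq.\tag{1.1}$$
The integrand lies in $[0,1]$. If it can be estimated for $q<\tau$, guessing the rest costs at most $(1-\tau)/2$.

With $p^\alpha$ observations one can learn polynomials of degree below $k=\lceil\alpha\rceil$. An interaction of order $k$ survives in $U_{j,q}$ with probability about $q^k$. This leads to two thresholds:

1. truncating the expansion of the density at degree $k$ works while $Cq^k\ll1$;
2. the best estimate works while $(\log C)\,q^k\ll1$, and no estimate works beyond.

The second threshold is our main finding. It holds because every bounded density, once some inputs are erased, is close to a *nonlinear* function of a few low-degree polynomials.

**Related work.** Broto et al. (2020), Williamson and Feng (2020) and Gnasso (2026) prove consistency or asymptotic normality in fixed dimension. Broto et al. (2019) let $p$ grow in Gaussian linear models with block-diagonal covariance. The closest minimax result is that of Karakulev and Singh (2026), who find the rates for a known input law and a finite or VC class of binary rules. They also show that, for an unknown input law, the worst-case error can stay bounded away from zero even when the rule is known. We give matching bounds for an unknown input law with bounded density, with no sparsity or parametric assumption.

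| Reference | Input law | Dimension | Guarantee |
|---|---|---|---|
| Bénard et al. (2022) | unknown, bounded density | fixed | consistency |
| Broto et al. (2019) | Gaussian blocks | growing | rates for linear models |
| Karakulev and Singh (2026) | known | arbitrary | minimax rates for VC classes |
| This article | unknown, bounded density | growing | minimax risk, statistical query gap |

*Table 1: Guarantees for Shapley effect estimates.*

Several of our tools come from elsewhere. The decomposition of polynomials into nearly Gaussian pieces is due to Kane (2017) and De and Servedio (2014); see also Herry et al. (2024). The ultraproduct proof we give is a finite-alphabet version of that of Jones (2026). We also use the low-degree algorithm (Linial et al., 1993), minimum distance selection (Yatracos, 1985), and the parity argument for statistical queries (Blum et al., 1994). Our first example is a polynomial analogue of the hidden direction of Diakonikolas et al. (2017), and Baliga (2026) uses random polynomial fields in lower bounds for density estimation. Our second example uses the link between codes and secret sharing (Massey, 1993).

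**Outline.** Section 2 defines two estimates. Section 3 states the theorems and derives them from five lemmas. Section 4 builds the hard examples, and shows that the projected forests of SHAFF fail on a simple one. The remaining proofs are in the appendices.

## 2 Estimation Algorithms

**Notation.** The inputs have a density $f\le C$ with respect to Lebesgue measure $\lambda$ on $[0,1]^p$. The regression function satisfies $|m|\le1$, and we put $g=fm$. Norms are taken under $\lambda$. For a function $\Delta$, let $\Delta_U$ be its $\lambda$-average over the coordinates outside $U$. Given $\tau\in(0,1)$, define the seminorms
$$\|\Delta\|_{j,q}=\mathbb E\|\Delta_{U_{j,q}}\|_1,\qquad \delta_j(\Delta)=\int_0^\tau\|\Delta\|_{j,q}\,dq.$$
By Jensen's inequality, $\|\Delta_U\|_1$ increases with $U$, so both are at most $\|\Delta\|_1$.

Let $\Pi_\ell$ average over dyadic cubes of side $2^{-\ell}$. With $L=2^\ell$ and $\Omega=\{1,\dots,L\}$, we identify functions constant on these cubes with functions on $\Omega^p$. Fix an orthonormal basis $1,e_1,\dots,e_{L-1}$ of functions on $\Omega$. A *monomial of degree $d$* is a product $e_{u_1}(x^{(a_1)})\cdots e_{u_d}(x^{(a_d)})$ with distinct $a_i$. Monomials form an orthonormal basis, and $\Delta\mapsto\Delta_U$ keeps those supported in $U$. So if $\Delta^{[d]}$ is the degree-$d$ part of a centered function $\Delta$ on $\Omega^p$,
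$$\|\Delta\|_{j,q}^2\le\sum_{d\ge1}q^{d-1}\|\Delta^{[d]}\|_2^2.\tag{2.1}$$

**Algorithm overview.** Both estimates have parameters $\ell$, $k$ and $\tau$. They first approximate $f$ and $g$, then compute the part $q<\tau$ of (1.1), and finally add $(1-\tau)/2$.

### 2.1 Series Estimate

For each monomial $e$ of degree below $k$, we estimate $\int ef\,d\lambda=\mathbb E[e(\mathbf X)]$ and $\int eg\,d\lambda=\mathbb E[Ye(\mathbf X)]$ by empirical means. The resulting polynomials are $\hat f$ and $\hat g$.

### 2.2 Dictionary Estimate

Let $\nu_{s,r}$ be the product of the uniform law on $\Omega^s$ and the standard Gaussian law on $\mathbb R^r$. Fix a sequence $\Gamma_1,\Gamma_2,\dots$ of Lipschitz functions, each from some $\Omega^s\times\mathbb R^r$ to $[0,C]$. We choose it so that, for every $(s,r)$, it is $L^1(\nu_{s,r})$-dense among measurable functions with values in $[0,C]$. The dictionary $\mathcal G_p$ consists of the functions
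$$\mathbf x\mapsto\Gamma_a\big(\mathbf x^{(J)},h_1(\mathbf x),\dots,h_r(\mathbf x)\big),\qquad a\le p,\quad s+r\le\log p.$$
Here $J$ is an $s$-tuple of indices, and each $h_i$ has degree below $k$ and coefficients in $p^{-k}\mathbb Z\cap[-2,2]$. There are $O(p^{k-1})$ monomials of degree below $k$, so
$$\log|\mathcal G_p|=O(p^{k-1}\log^2p).\tag{2.2}$$

We estimate $\varphi=f$ with weights $W_i=1$, and $\varphi=f^+=(f+g)/2$ with weights $W_i=(1+Y_i)/2$. In both cases $0\le\varphi\le C$, $\int\varphi\le1$, and $\mathbb E[W_iT(\mathbf X_i)]=\int T\varphi$ for bounded $T$. For a fixed $j$, put $T_\Delta=\int_0^\tau\mathbb E[\operatorname{sign}\Delta_{U_{j,q}}]\,dq$. Let $\hat\varphi$ minimize, over $G\in\mathcal G_p$,
$$\operatorname{crit}(G)=\max_{G',G''\in\mathcal G_p}\Big|\int T_{G'-G''}\,G\,d\lambda-\frac1n\sum_{i=1}^nW_iT_{G'-G''}(\mathbf X_i)\Big|.$$
This gives $\hat f$ and $\hat g=2\hat f^+-\hat f$, both depending on $j$.

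### 2.3 Shapley Effect Estimates

Let $\Phi(x,y)=\min\{C,\max_{|t|\le1}(2ty-t^2x)\}$. Let $\hat\sigma^2$ be the larger of $1/2$ and the empirical variance of $Y$. Writing $U=U_{j,q}$, we set
$$\hat A_j=\int_0^\tau\mathbb E\int\big[\Phi(\hat f_U,\hat g_U)-\Phi(\hat f_{U\setminus\{j\}},\hat g_{U\setminus\{j\}})\big]\,d\lambda\,dq,$$
$$\widehat{Sh}(X^{(j)})=\operatorname{clip}_{[0,1]}\big(\hat A_j/\hat\sigma^2\big)+\frac{1-\tau}2.$$

## 3 Minimax Risk

Our first assumption is Assumption (A1) of Bénard et al. (2022), with explicit constants and bounded noise.

**(A1)** *We have $Y=m(\mathbf X)+\varepsilon$, with $m$ continuous and $\varepsilon$ centered and independent of $\mathbf X$. The density satisfies $1/C\le f\le C$ on $[0,1]^p$ for a fixed $C\ge2$. Moreover $|m|\le1$, $|\varepsilon|\le1$ and $\mathbb V[Y]\ge1/2$.*

The second controls fine-scale variation and does not limit the order of interactions. By the Poincaré inequality on cubes, it holds when $f$ and $m$ have Euclidean Lipschitz constants bounded independently of $p$. Only the upper bounds need it.

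**(A2)** *For a fixed $\Lambda\ge2$ and all $\ell\ge1$, $\|f-\Pi_\ell f\|_1+\|m-\Pi_\ell m\|_1\le\Lambda2^{-\ell}$.*

**(A3)** *The dimension $p$ tends to infinity and $n=\lceil p^\alpha\rceil$, for a fixed non-integer $\alpha>0$.*

We put $k=\lceil\alpha\rceil$ and $D=1+\log C$. The minimax risk is
$$R_p=\inf_{\widehat{Sh}}\ \sup\ \mathbb E\max_{j\le p}\big|\widehat{Sh}(X^{(j)})-Sh^\star(X^{(j)})\big|.$$
The infimum is over all estimates based on $n$ independent observations, and the supremum is over all laws satisfying (A1) and (A2). The constant guess $1/2$ gives $R_p\le1/2$. Below, $c$ denotes positive absolute constants, and $\asymp$ means equality up to such constants.

**Theorem 1.** *Under (A1), (A2) and (A3), every limit point $R$ of $(R_p)$ satisfies*
$$\Big|R-\frac{1-D^{-1/k}}2\Big|\le c\,\frac{D^{-1/k}}k\qquad\text{and}\qquad R\asymp\min\Big(1,\frac{\log D}k\Big).$$

**Corollary 1.** *Under the same assumptions, let $\alpha^\star(\eta,C)$ be the infimum of the $\alpha$ for which $\limsup R_p\le\eta$. For $\eta$ below an absolute constant, $\alpha^\star(\eta,C)\asymp\log D/\eta$. For every fixed $\eta\in(0,1/2)$,*
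$$\alpha^\star(\eta,C)\sim\frac{\log\log C}{\log\frac1{1-2\eta}}\qquad\text{as }C\to\infty.$$
*If instead $C=C_p\to\infty$, however slowly, then $R_p\to1/2$ for every $\alpha$.*

The dictionary estimate searches an exponentially large set. To study fast methods, we use the statistical query model (Kearns, 1998). Fix $b\ge1$. A possibly randomized algorithm adaptively submits at most $n^b$ functions $Q$ with values in $[-1,1]$. For each, it receives some number within $n^{-1/2}$ of $\mathbb E[Q(\mathbf X,Y)]$. Let $R_p^{\rm SQ}$ be the minimax risk of these algorithms, the supremum also ranging over valid answers.

**Theorem 2.** *Under (A1), (A2) and (A3), every limit point $R^{\rm SQ}$ of $(R^{\rm SQ}_p)$ satisfies*
$$c_b\min(1,D/k)\le R^{\rm SQ}\le c\min(1,D/k),$$
*where $c_b>0$ depends only on $b$. The upper bound is also attained from the sample in $O(n^3)$ arithmetic operations.*

For a small error $\eta$, the sample-size exponent is thus of order $D/\eta$ for these algorithms, against $\log D/\eta$ in general.

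The proofs use five lemmas. Lemma 1 reduces the problem to estimating $f$ and $g$ after erasures. Lemma 2, the central step, shows that the dictionary approximates every bounded density in this sense. Lemma 3 shows that the data select a good element. Lemmas 4 and 5 give the lower bounds. The first three are proved in Appendix B, and the last two in Section 4 and Appendix C.

**Lemma 1.** *Under (A1), for any $\hat f$ and $\hat g$,*
$$\big|\widehat{Sh}(X^{(j)})-Sh^\star(X^{(j)})\big|\le\frac{1-\tau}2+4\delta_j(\hat f-f)+8\delta_j(\hat g-g)+2\big|\hat\sigma^2-\mathbb V[Y]\big|.$$

**Lemma 2.** *Fix $\ell$, $k$, $C$ and $\tau<1$. With the supremum taken over $j\le p$ and all $\varphi:\Omega^p\to[0,C]$ with $\int\varphi\le1$,*
$$\limsup_{p\to\infty}\ \sup_{j,\varphi}\ \min_{G\in\mathcal G_p}\delta_j(\varphi-G)\le\int_0^\tau\sqrt{2Dq^k}\,dq.$$

**Lemma 3.** *Under (A1) and (A3), there are random variables $\zeta_p\ge0$ with $\mathbb E\zeta_p\to0$ such that, for all $j$ and $\varphi\in\{f,f^+\}$,*
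$$\delta_j(\hat\varphi-\varphi)\le3\min_{G\in\mathcal G_p}\delta_j(G-\varphi)+2\zeta_p.$$

**Lemma 4.** *Assume (A3) and let $\tau=D^{-1/k}$. Among the laws satisfying (A1) and (A2), there are a law $P_0$ with $Sh^\star(X^{(1)})=1$ and a family $(P_\theta)$ with a prior $\pi$ such that $\mathrm{TV}(P_0^{\otimes n},\mathbb E_\pi P_\theta^{\otimes n})\to0$ and*
$$\liminf_{p\to\infty}\mathbb E_\pi\big[1-Sh^\star_\theta(X^{(1)})\big]\ge\max\Big\{\frac1{500(2k+1)},\ 1-\tau-\frac{c\tau}k\Big\}.$$

**Lemma 5.** *Under (A1), (A2) and (A3), $\liminf R_p^{\rm SQ}\ge c_b\min(1,D/k)$.*

*Proof of Theorem 1.* Since $\|g-\Pi_\ell g\|_1\le2\|g-\Pi_\ell f\cdot\Pi_\ell m\|_1$, (A2) gives
$$\|\varphi-\Pi_\ell\varphi\|_1\le2C\Lambda2^{-\ell}\qquad\text{for }\varphi\in\{f,g,f^+\}.\tag{3.1}$$
Take $\tau=D^{-1/k}$. The integral in Lemma 2 equals $\sqrt2\,\tau/(k/2+1)\le3\tau/k$. Apply Lemma 2 to $\Pi_\ell f$ and $\Pi_\ell f^+$, then Lemmas 3 and 1, to get
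$$\limsup R_p\le\frac{1-\tau}2+84\Big(\frac{3\tau}k+2C\Lambda2^{-\ell}\Big).$$
As $\ell$ is arbitrary, $R\le(1-\tau)/2+252\tau/k$.

Conversely, let $T$ be any estimate of $Sh^\star(X^{(1)})$, which we may clip to $[0,1]$. Twice its worst-case risk is at least
$$\mathbb E_0[1-T]+\mathbb E_\pi\mathbb E_\theta\big[T-Sh^\star_\theta(X^{(1)})\big]\ge\mathbb E_\pi\big[1-Sh^\star_\theta(X^{(1)})\big]-\mathrm{TV}(P_0^{\otimes n},\mathbb E_\pi P_\theta^{\otimes n}).$$
Lemma 4 gives $R\ge(1-\tau)/2-c\tau/k$, which completes the first claim. It also gives $R\ge1/(ck)$. Together these two bounds give $(1+c^2)R\ge(1-\tau)/2$. The second claim follows, since $1-\tau\asymp\min(1,\log D/k)$ and $\log D\ge1/2$. ∎

*Proof of Corollary 1.* The first statement follows from the order of $R$. Since $D^{-1/k}/k\le1/(e\log D)$, we have $R=(1-D^{-1/k})/2+o(1)$ as $C\to\infty$, uniformly in $k$. Solving $(1-D^{-1/k})/2=\eta$ gives the equivalent. The last statement holds because $R_p$ increases with $C$. ∎

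*Proof of Theorem 2.* The lower bound is Lemma 5. For $k=1$, the constant guess suffices. For $k\ge2$, use the series estimate with $\tau=C^{-1/(k-1)}$ and $C\Lambda2^{-\ell}\le1/k$.

This estimate needs $O(p^{k-1})=o(n)$ expectations of bounded functions. Each is known within $O(n^{-1/2})$, either from a query or in quadratic mean from the sample. Hence the parts of $\Pi_\ell f$ and $\Pi_\ell g$ of degree below $k$ are recovered with expected $L^2$ error $o(1)$.

Each remainder $\Delta$ has $\|\Delta\|_2^2\le\int f^2\le C$. By (2.1),
$$\delta_j(\Delta)\le\int_0^\tau\sqrt{Cq^{k-1}}\,dq\le\frac2k.$$
Lemma 1 and (3.1) bound the risk by $\frac{\log C}{2(k-1)}+\frac{48}k+o(1)$. We use the constant guess when this exceeds $1/2$. Appendix A counts the operations. ∎

## 4 Examples

**Example settings.** Put $z_j=\operatorname{sign}(x^{(j)}-1/2)$ and $z=(z_2,\dots,z_p)$. Write $z^S=\prod_{j\in S}z_j$, and $\mathbb E_z$ for the uniform average. All our examples have the form
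$$f(\mathbf x)=1+\mathbf 1_{z_1=1}\,w(z),\qquad Y=\operatorname{clip}_{[-1,1]}\big(p(X^{(1)}-\tfrac12)\big),\tag{4.1}$$
where $\mathbb E_zw=0$ and $1/C\le1+w\le C$. The variable $X^{(1)}$ is uniform, $f=\Pi_1f$, and $m$ is a function of one variable with total variation $2$. So (A1) and (A2) hold for $p\ge3$.

For $V\subset\{2,\dots,p\}$, let $u(V)=\mathbb E[\mathbb E[z_1|z_V]^2]$ under the density $f$. Given $z_1$ and the other inputs, $Y$ has mean $z_1\mathbb E|Y|$. Thus $v^\star(V)=\kappa_pu(V)$, where $\kappa_p=(\mathbb E|Y|)^2/\mathbb E Y^2\to1$. Also $v^\star(V\cup\{1\})=1$. With $V_q=U_{1,q}\setminus\{1\}$, formula (1.1) becomes
$$1-Sh^\star(X^{(1)})=\kappa_p\int_0^1\mathbb E\,u(V_q)\,dq.\tag{4.2}$$
For any function $T$ of $z_V$,
$$\mathbb E[z_1T]=\tfrac12\mathbb E_z[wT],\qquad u(V)\ge2\mathbb E[z_1T]-\mathbb E[T^2]=\mathbb E_z\big[w(T-T^2/2)-T^2\big].\tag{4.3}$$
The law $P_0$ corresponds to $w=0$, and has $Sh^\star(X^{(1)})=1$.

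**Example 1: a hidden polynomial.** Call $\psi:\mathbb R\to\mathbb R$ *admissible* if it is even, has two bounded continuous derivatives, is centered under the standard Gaussian law, and satisfies $1/C<\inf(1+\psi)\le\sup(1+\psi)<C$. Let $N=\binom{p-1}k$, draw $\theta\sim\mathcal N(0,I_N)$, and put
$$h_\theta(z)=\frac1{\sqrt N}\sum_{|S|=k}\theta_Sz^S,\qquad\mu(\theta)=\mathbb E_z\psi(h_\theta),\qquad w_\theta=\psi(h_\theta)-\mu(\theta).$$
The prior $\pi$ is the law of $\theta$ conditioned on the event $\mathcal E=\{1/C\le1+w_\theta\le C\}$.

Because $\psi$ is even, the dependence cannot be detected with $n=o(N)$ observations. The density bound still allows $|h_\theta|\ge\sqrt D$ for nearly all points with $z_1=1$. After erasures this signal has size $\sqrt{Dq^k}$, so it reveals $z_1$ when $Dq^k$ is large. Appendix C proves both facts, and hence Lemma 4.

**Example 2: a hidden code.** Here the dependence involves a bounded number of inputs, whose positions are hard to find.

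*Proof of Lemma 5.* Let $r=\lfloor\log_2C\rfloor\ge D/3$, $d=\lceil(b+1)k\rceil$ and $s=4d+6r$. In a uniformly random $r\times s$ binary matrix, each nontrivial combination of rows has weight at most $s/4$ with probability at most $e^{-s/8}<2^{-r}$. So there is a linear code $\mathcal C\subset\mathbb F_2^s$ of dimension $r$ whose nonzero words have weight at least $d$.

Let $J:\{1,\dots,s\}\to\{2,\dots,p\}$ be a uniformly random injection, and let $J(a)$ be the image of the support of a word $a$. Define $P_J$ by (4.1) with
$$w_J(z)=\frac12\sum_{a\in\mathcal C\setminus\{0\}}z^{J(a)}\in\Big\{-\frac12,\ \frac{2^r-1}2\Big\}.$$
Suppose $V$ misses fewer than $r$ of the $s$ hidden indices. By a dimension count, some nonzero word has $J(a)\subset V$. Then $\mathbb E[z_1z^{J(a)}]=1/4$, so $u(V)\ge1/16$. When $q$ is uniform, the number of hidden indices missed by $V_q$ is uniform on $\{0,\dots,s\}$. By (4.2), under every $P_J$,
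$$1-Sh^\star(X^{(1)})\ge\frac{\kappa_p\,r}{16(s+1)}.$$

Fix the random seed of an algorithm, and answer its queries with their exact means under $P_0$. This produces at most $n^b$ queries that do not depend on $J$. For such a query $Q$, let $\bar Q(z)=\mathbb E_0[Q\mathbf 1_{z_1=1}|z]\in[-1,1]$. Then
$$\mathbb E_{P_J}Q-\mathbb E_0Q=\frac12\sum_{a\ne0}\mathbb E_z\big[\bar Q\,z^{J(a)}\big].$$
The set $J(a)$ is uniform among sets of its size, which lies between $d$ and $s$. By Parseval's identity, each term has mean square $O(p^{-d})$ over $J$. Chebyshev's inequality and a union bound show that all answers are valid for $P_J$, except with probability $O(n^{b+1}p^{-d})=o(1)$.

Under $P_J$, answer with the $P_0$-mean whenever it is valid, and with the true mean otherwise. The algorithm then gives the same output under $P_0$ and $P_J$ with probability $1-o(1)$. Therefore $\liminf R_p^{\rm SQ}\ge r/(32(s+1))\ge c_b\min(1,D/k)$. ∎

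**Example 3: projected forests.** SHAFF estimates $v^\star(U)$ by one minus the normalized out-of-bag error of a projected forest (Bénard et al., 2022, Algorithm 1). A projected tree applies the splits on variables of $U$ one after another. It stops when the cell of the query point would contain fewer than $\texttt{min\_node\_size}\ge1$ training points. This step fails at every polynomial sample size on a simple law. The argument is in the spirit of O'Donnell and Servedio (2007).

**Proposition 1.** *In (4.1), take $w(z)=\frac12\sin\big(\sum_{j\ge2}z_j/\sqrt{p-1}\big)$. Let $U\subset\{2,\dots,p\}$ with $|U|\ge p/2$. Then $v^\star(U)\ge1/100$ for large $p$. Yet for all $n$ and all forest parameters, the out-of-bag projected forest prediction $\hat Y_i$ (set to $0$ if no tree omits observation $i$) satisfies*
$$\mathbb E(Y_i-\hat Y_i)^2\ge\mathbb V[Y]-\frac{\log(n^2+1)}{\sqrt{p-1}}.$$

*Proof.* Let $T=|U|^{-1/2}\sum_{j\in U}z_j$ and $t=(p-1)^{-1/2}$. Since $w$ is odd, $\mathbb E T^2=1$. By (4.3), $\mathbb E[z_1T]=\frac14\sqrt{|U|}\sin t\,(\cos t)^{p-2}$. Hence $u(U)\ge\mathbb E[z_1T]^2\ge1/(32e)-o(1)$, which gives the first claim.

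The tests made by a projected tree form a binary decision tree of depth at most $n$. Each internal node is a box containing a training point, so there are at most $n$ internal nodes per level. The prediction $\hat m$, which is bounded by $1$, is therefore constant on each of at most $n^2+1$ boxes.

Consider a box $B$ with side lengths $l_j$. Under $\lambda(\cdot|B)$, the signs $z_j$ are independent, with $|\mathbb E z_j|\le2(1-l_j)\le2\log(1/l_j)$. Coupling them with uniform signs gives $|\mathbb E_\lambda[w|B]|\le t\log(1/\lambda(B))$. For an observation independent of the tree,
$$\big|\mathbb E[Y\hat m(\mathbf X^{(U)})]\big|\le\frac12\sum_B\lambda(B)\,\big|\mathbb E_\lambda[w|B]\big|\le\frac t2\log(n^2+1).$$
Given the forest randomization and the other observations, $\hat Y_i$ is a fixed average of such trees. We conclude with $(Y_i-\hat Y_i)^2\ge Y_i^2-2Y_i\hat Y_i$. ∎

## 5 Conclusion

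The consistency of SHAFF cannot be made uniform over bounded densities at any polynomial sample size, and neither can that of another method. Under (A1) and (A2), any fixed accuracy is nevertheless reachable with polynomially many observations. The exponent grows like $\log\log C$, and like $\log C$ for statistical query algorithms with a polynomial budget.

These results have limits. Lemma 2 is proved by compactness and does not say how large $p$ must be. The upper bounds concern the largest error over the variables, not their sum. The computational bound is specific to statistical queries. Finally, Proposition 1 concerns the projected forests of SHAFF, and we do not analyze its final regression step.

## A Computational Complexity

Let $k\ge2$. The coefficients of the series estimate cost $O(np^{k-1})$ operations. For each $j$, we approximate $\hat A_j$ with $p$ independent draws of $(q,U,\mathbf x)$, each evaluated in $O(p^{k-1})$ operations. The integrand lies in $[-C,C]$, so the expected largest Monte-Carlo error is $O(C\sqrt{\log p/p})=o(1)$. The total cost is $O(np^{k-1}+p^{k+1})=O(n^3)$, with a constant depending on $k$, $C$ and $\Lambda$.

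## B Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* We have $\Phi(x,y)=y^2/x$ when $0<x\le C$ and $|y|\le x$. Hence $\int\Phi(f_U,g_U)\,d\lambda=\mathbb E[\mathbb E[Y|\mathbf X^{(U)}]^2]$. Let $A_j$ be $\hat A_j$ computed with the true $f$ and $g$. By (1.1),
$$A_j/\mathbb V[Y]\in[0,1],\qquad Sh^\star(X^{(j)})-A_j/\mathbb V[Y]\in[0,1-\tau].$$
Since $|\Phi(x,y)-\Phi(x',y')|\le|x-x'|+2|y-y'|$, we have $|\hat A_j-A_j|\le2\delta_j(\hat f-f)+4\delta_j(\hat g-g)$. Finally, $\hat\sigma^2\ge1/2$ gives
$$\big|\hat A_j/\hat\sigma^2-A_j/\mathbb V[Y]\big|\le2|\hat A_j-A_j|+2\big|\hat\sigma^2-\mathbb V[Y]\big|.\qquad∎$$

*Proof of Lemma 3.* Let $\zeta_p$ be the largest deviation of an empirical mean in $\operatorname{crit}$ from its expectation, over all $j$ and both choices of $\varphi$. There are at most $2p|\mathcal G_p|^2$ such means, with terms bounded by $3/2$. Hoeffding's inequality, (2.2) and $\alpha>k-1$ give $\mathbb E\zeta_p\to0$.

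We have $\int T_\Delta\Delta=\delta_j(\Delta)$ and $|\int T_\Delta\Delta'|\le\delta_j(\Delta')$. So for every $G\in\mathcal G_p$,
$$\delta_j(\hat\varphi-G)\le\operatorname{crit}(\hat\varphi)+\operatorname{crit}(G)\le2\operatorname{crit}(G)\le2\delta_j(G-\varphi)+2\zeta_p.$$
The triangle inequality concludes. ∎

### B.1 Tools for Lemma 2

Let $\mathcal V_d$ be the span of the monomials of degree $d$. For $\iota=(a,u)$, write $e_\iota(\mathbf x)=e_u(x^{(a)})$. Each $h\in\mathcal V_d$ equals $\sum A(\iota_1,\dots,\iota_d)e_{\iota_1}\cdots e_{\iota_d}$ for a unique symmetric tensor $A$ that vanishes when a coordinate $a$ is repeated. Moreover $\|h\|_2^2=d!\|A\|_{\rm HS}^2$. Let $A_s$ be the matrix whose rows are indexed by the first $s$ arguments of $A$ and whose columns by the others.

An $L^2$-bounded sequence $h_p\in\mathcal V_d$ is *flat* if $\|A_s\|_{\rm op}\to0$ for all $1\le s<d$. For $d=1$, we require $\max|A|\to0$ instead. The *influence* of a coordinate is the sum of the squared coefficients of the monomials involving it. For $d\ge2$ it is at most $d\,d!\,L\|A_1\|_{\rm op}^2$. So the largest influence of a flat sequence tends to $0$.

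We use four published results.

- **(F1) Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 10). Polynomials of degree at most $K$ on $\Omega^p$ satisfy $\|P\|_4\le c(L,K)\|P\|_2$. For $L=2$, $\|P\|_4^4\le9^K\|P\|_2^4$.
- **(F2) Invariance** (Mossel et al., 2010). Let $\omega_a$ be i.i.d. on a fixed finite probability space with orthonormal basis $1,u_1,\dots,u_R$. Let $Q_p$ be polynomials in the $u_v(\omega_a)$, with at most one factor per index $a$ in each monomial. Assume bounded degree, bounded $L^2$ norm, and largest influence tending to $0$. If $\chi$ has a bounded third derivative, then $\mathbb E\chi(Q_p)$ changes by $o(1)$ when the $u_v(\omega_a)$ are replaced by independent standard Gaussians.
- **(F3) Theorems of Nualart–Peccati and Peccati–Tudor** (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). Consider finitely many sequences of homogeneous multilinear Gaussian polynomials of fixed degrees, with converging covariance matrix. If their tensors satisfy $\|A_sA_s^T\|_{\rm HS}\to0$ for all $1\le s<d$, they converge jointly to a centered Gaussian vector with the limiting covariance.
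- **(F4) Entropy decay** (Bakry et al., 2014, Chapter 5). Let $\gamma$ be the standard Gaussian law, and $O_\rho F(x)=\mathbb E F(\rho x+\sqrt{1-\rho^2}\,\xi)$ with $\xi\sim\gamma$. For bounded $F>0$, $\operatorname{Ent}(O_\rho F)\le\rho^2\operatorname{Ent}(F)$, where $\operatorname{Ent}(F)=\int F\log(F/\int F\,d\gamma)\,d\gamma$.

**Lemma 6.** *Let $P_p$ be polynomials on $\Omega^p$ with bounded degrees and $L^2$ norms, for $p$ in an infinite set. Let $j_p\le p$ and $\eta>0$. There are integers $s,r$, degrees $d_1,\dots,d_r\ge1$ and a continuous $F:\Omega^s\times\mathbb R^r\to\mathbb R$ such that, along a subsequence,*
$$\big\|P_p-F(\mathbf x^{(J_p)},h_{1,p},\dots,h_{r,p})\big\|_2\le\eta.$$
*Here $J_p$ consists of $s$ distinct indices including $j_p$, the sequences $h_{i,p}\in\mathcal V_{d_i}$ are flat, and their Gram matrix tends to the identity.*

*Proof.* Take limits along a non-principal ultrafilter on the index set. Let $\mathcal H_d$ be the Hilbert ultraproduct of the spaces $\mathcal V_d$, that is, bounded sequences modulo those whose norm tends to $0$. Put $\mathcal H_{\le d}=\bigoplus_{i\le d}\mathcal H_i$. By (F1), pointwise multiplication is a bounded bilinear map $\mathcal H_{\le d}\times\mathcal H_{\le d'}\to\mathcal H_{\le d+d'}$.

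Let $\mathcal D_1$ be spanned by the sequences $(e_{\iota_p})$. For $d\ge2$, let $\mathcal D_d$ be spanned by the $(PP')^{[d]}$ with $P\in\mathcal H_s$, $P'\in\mathcal H_{d-s}$ and $1\le s<d$. Let $\mathcal F_d$ be the orthogonal complement of $\mathcal D_d$ in $\mathcal H_d$.

Every $h\in\mathcal F_d$ is flat along the ultrafilter. For $d=1$, test $h$ against the monomial with its largest coefficient. For $d\ge2$ and $A_s\ne0$, take top unit singular vectors $B,B'$ of $A_s$. They lie in its column and row spaces, so they are symmetric and vanish on repeated coordinates. They thus define polynomials $P,P'$ of bounded norm. Terms of $PP'$ with a repeated coordinate have degree below $d$, so
$$\langle h,(PP')^{[d]}\rangle=d!\,\langle A,B\otimes B'\rangle=d!\,\|A_s\|_{\rm op}.$$
The left side tends to $0$.

Let $\mathcal B_d\subset\mathcal H_{\le d}$ be the closed span of the products of elements of $\mathcal D_1,\mathcal F_1,\mathcal F_2,\dots$ whose degrees sum to at most $d$, the empty product included. We show by induction that $\mathcal B_d=\mathcal H_{\le d}$. This is clear for $d\le1$. For $d\ge2$, the induction hypothesis and continuity of multiplication show that $\mathcal B_d$ contains $\mathcal H_{\le d-1}$ and all products $PP'$ as above. It therefore contains $\mathcal D_d$. It also contains $\mathcal F_d$, and hence all of $\mathcal H_d$.

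So $(P_p)$ is within $\eta/2$ of a polynomial in finitely many sequences $(e_{\iota_p})$ and finitely many elements of the $\mathcal F_d$. Orthonormalize the latter within each degree. On a set of the ultrafilter, any two of the coordinate sequences involved, $(j_p)$ included, are either always equal or always distinct. This defines $J_p$. Only finitely many numerical limits are required, and they hold in the ordinary sense along a subsequence. ∎

**Lemma 7.** *Let $J=J_p$ and $h=(h_{1,p},\dots,h_{r,p})$ be as in Lemma 6. Fix $q\in(0,1)$ and $M\ge1$. Let $U$ contain $J$, and each other index independently with probability $q$. Let $\mathbf X_1,\dots,\mathbf X_M$ be uniform on $\Omega^p$, equal on $U$, and independent elsewhere. Then*
$$\big(\mathbf X_1^{(J)},h(\mathbf X_1),\dots,h(\mathbf X_M)\big)\to(Z,H^1,\dots,H^M)\quad\text{in law},$$
*where $H^t_i=q^{d_i/2}\xi^0_i+(1-q^{d_i})^{1/2}\xi_i^t$. Here $Z$ is uniform on $\Omega^s$, the $\xi_i^t$ are standard Gaussian, and all are independent.*

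*Proof.* Delete from each $h_i$ the monomials meeting $J$. This changes $h_i$ by $o(1)$ in $L^2$, preserves flatness, and makes the $h(\mathbf X_t)$ independent of $\mathbf X_1^{(J)}$.

The vectors $\omega_a=(X_1^{(a)},\dots,X_M^{(a)})$, $a\notin J$, are i.i.d. on a fixed finite space. For each $t$, the functions $e_u(X_t^{(a)})$ of $\omega_a$ are centered and orthonormal. So the tensor of $h_i(\mathbf X_t)$ in the basis of (F2) is obtained from that of $h_i$ by applying, in each argument, an isometry that respects coordinates. Influences and the norms $\|A_s\|_{\rm op}$ are unchanged, and $\|A_sA_s^T\|_{\rm HS}\le\|A_s\|_{\rm op}\|A\|_{\rm HS}\to0$.

For $t\ne t'$, $\mathbb E[h_i(\mathbf X_t)h_{i'}(\mathbf X_{t'})]=q^{d_i}\langle h_i,h_{i'}\rangle$. Apply (F2) to the sine and cosine of each linear combination of the $h_i(\mathbf X_t)$, and then apply (F3). ∎

### B.2 Proof of Lemma 2

It suffices to show that every sequence $(j_p,\varphi_p)$, indexed by infinitely many $p$, has for every $\eta\in(0,1)$ a subsequence along which
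$$\limsup\ \min_{G\in\mathcal G_p}\delta_{j_p}(\varphi_p-G)\le5\eta+(1+3\eta)\int_0^\tau\sqrt{2Dq^k}\,dq.\tag{B.1}$$
We drop the index $p$.

*Step 1: reduction to finitely many variables.* For $\kappa\in(0,1)$, let $\tilde\varphi=\sum_d\kappa^d\varphi^{[d]}$. This is the mean of $\varphi_V$ when $V$ contains each index with probability $\kappa$. So $0\le\tilde\varphi\le C$ and $\int\tilde\varphi\le1$. Since $\|\varphi\|_2^2\le C$, (2.1) gives, for all $q\le\tau$,
$$\|\varphi-\tilde\varphi\|_{j,q}^2\le C(1-\kappa)^2\sup_{d\ge1}d^2\tau^{d-1}\le\eta^2$$
once $\kappa$ is close enough to $1$. The part of $\tilde\varphi$ of degree above $K$ has norm at most $\kappa^K\sqrt C\le\eta$ for $K$ large. Neither $\kappa$ nor $K$ depends on $p$.

Apply Lemma 6 to the part of degree at most $K$, and clip $F$ to $[\eta,C]$. With $S=(\mathbf x^{(J)},h(\mathbf x))$, we obtain $\|\tilde\varphi-F(S)\|_2\le3\eta$. By Lemma 7 with $M=1$, $S$ converges in law to $\nu=\nu_{s,r}$. Hence $\bar F=\int F\,d\nu\le1+3\eta$.

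*Step 2: removal of the high degrees.* Write the argument of $F$ as $(y,y')$. Here $y'$ collects the Gaussian coordinates with $d_i\ge k$, and $y$ all the other coordinates. Put $F_y=F(y,\cdot)$, $G(y)=\int F_y\,d\gamma$ and $\Delta=F-G$. These functions are bounded and continuous.

In the setting of Lemma 7, Jensen's inequality gives
$$\|\Delta(S)\|_{j,q}\le\mathbb E\Big|\frac1M\sum_{t=1}^M\Delta\big(\mathbf X_1^{(J)},h(\mathbf X_t)\big)\Big|.$$
Let $p\to\infty$ and then $M\to\infty$. By Lemma 7 and the conditional law of large numbers, the right side tends to $\mathbb E\big|\mathbb E[\Delta(Z,H^1)|Z,\xi^0]\big|$. Conditioning also on the $H_i^1$ with $d_i<k$ can only increase this quantity. Therefore
$$\limsup_p\|\Delta(S)\|_{j,q}\le\mathbb E_y\int|\mathcal OF_y-G(y)|\,d\gamma,$$
where $\mathcal O$ applies $O_{q^{d_i/2}}$ in each coordinate $i$ of $y'$.

All these coordinates have $d_i\ge k$. So $\mathcal O$ is $O_{q^{k/2}}$ followed by a Markov operator that preserves $\gamma$, and the latter cannot increase entropy. By (F4), $\operatorname{Ent}(\mathcal OF_y)\le q^k\operatorname{Ent}(F_y)$. By Jensen's inequality,
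$$\mathbb E_y\operatorname{Ent}(F_y)=\int F\log F\,d\nu-\mathbb E_y[G\log G]\le\bar F\log(C/\bar F).$$
The Pinsker and Cauchy–Schwarz inequalities now give
$$\limsup_p\|\Delta(S)\|_{j,q}\le\mathbb E_y\sqrt{2G(y)\operatorname{Ent}(\mathcal OF_y)}\le\sqrt{2q^k\bar F^2\log(C/\bar F)}\le(1+3\eta)\sqrt{2Dq^k}.$$
The last step uses $\bar F^2\log(1/\bar F)\le1$. As $|\Delta|\le C$, the reverse Fatou lemma lets us integrate this bound over $q\in(0,\tau)$.

*Step 3: discretization.* The function $G(S)$ depends only on $\mathbf x^{(J)}$ and on the $h_i$ of degree below $k$. Choose $\Gamma_a$ within $\eta$ of $G$ in $L^1$ of the limiting law of these variables. Both functions are bounded and continuous, so $\limsup\|G(S)-\Gamma_a(S)\|_1\le\eta$.

Round the coefficients of these $h_i$ to $p^{-k}\mathbb Z$. Each $h_i$ moves by $o(1)$ in $L^2$, and so does $\Gamma_a(S)$, because $\Gamma_a$ is Lipschitz. For large $p$ the resulting function belongs to $\mathcal G_p$. Adding the errors of the three steps proves (B.1). ∎

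## C Proof of Lemma 4

We use two facts about a standard Gaussian vector $\xi$ of any dimension (Pisier, 1986).

- **(F5) Concentration.** If $W\ge0$ is $A$-Lipschitz and $\mathbb EW(\xi)\le A$, then $\mathbb P(W(\xi)\ge A+t)\le e^{-t^2/(2A^2)}$. Hence $\mathbb Ee^{\epsilon W(\xi)^2}\to1$ as $\epsilon\to0$, uniformly for fixed $A$.
- **(F6) Maurey–Pisier inequality.** For Lipschitz $F$ of class $C^1$, $\mathbb Ee^{F(\xi)-\mathbb EF(\xi)}\le\mathbb Ee^{2|\nabla F(\xi)|^2}$. We have rounded the usual constant up to $2$.

### C.1 Indistinguishability

Fix an admissible $\psi$ in Example 1. Constants in $O(\cdot)$ may depend on $\psi$ and $k$. Since $\alpha<k$, we have $n/N\to0$.

Let $\chi(z)=(z^S)_{|S|=k}\in\mathbb R^N$. Orthonormality gives, for any function $a$ of $z$,
$$|\mathbb E_z[a\chi]|\le\|a\|_2,\qquad\|h_\theta-h_{\theta'}\|_2=|\theta-\theta'|/\sqrt N.\tag{C.1}$$
For fixed $z$, $h_\theta(z)$ is standard Gaussian. So $\sqrt N\mu(\theta)$ is centered and $O(1)$-Lipschitz, and has bounded variance by the Gaussian Poincaré inequality. It follows that $\mathbb E|\mu|\to0$, that $\mathbb P(\mathcal E)\to1$, and, by (F5), that $\mathbb Ee^{n\mu^2}\to1$.

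Let $\theta,\theta'$ be independent standard Gaussian vectors, and put $K(\theta,\theta')=\mathbb E_z[\psi(h_\theta)\psi(h_{\theta'})]$. The densities satisfy $\int f_\theta f_{\theta'}\,d\lambda=1+\frac12(K-\mu(\theta)\mu(\theta'))$. The output is the same function of $\mathbf X$ under all our laws. Hence
$$1+\chi^2\big(\mathbb E_\pi P_\theta^{\otimes n},P_0^{\otimes n}\big)\le\frac{\mathbb E\,e^{n(K-\mu(\theta)\mu(\theta'))/2}}{\mathbb P(\mathcal E)^2}\le\frac{(\mathbb Ee^{nK})^{1/2}\ \mathbb Ee^{n\mu^2/2}}{\mathbb P(\mathcal E)^2}.$$
It remains to show that $\limsup\mathbb Ee^{nK}\le1$. Define
$$B=N\nabla_{\theta'}K=\sqrt N\,\mathbb E_z[\psi(h_\theta)\psi'(h_{\theta'})\chi].$$
By (C.1), $B$ is $O(1)$-Lipschitz in $(\theta,\theta')$.

To bound its mean, take independent uniform $z,z'$, and let $\rho=\langle\chi(z),\chi(z')\rangle/N$. Let $(H,H')$ be standard Gaussians with correlation $\rho$. Then
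$$\mathbb E|B|^2=N^2\,\mathbb E_{z,z'}\Big[\rho\ \mathbb E[\psi(H)\psi(H')]\ \mathbb E[\psi'(H)\psi'(H')]\Big].$$
As $\psi$ is even and centered, its Hermite expansion starts at degree $2$, and that of $\psi'$ at degree $1$. The two inner expectations are thus $O(\rho^2)$ and $O(|\rho|)$. Now $\rho$ is a polynomial of degree $k$ in the signs $z_jz_j'$, with $\mathbb E\rho^2=1/N$. By (F1), $\mathbb E|B|^2=O(N^2\mathbb E\rho^4)=O(1)$.

For fixed $\theta$, $K$ has mean zero in $\theta'$. Applying (F6) in $\theta'$, and then (F5) to $|B|$, gives
$$\mathbb Ee^{nK}\le\mathbb Ee^{2(n/N)^2|B|^2}\to1.$$
So the $\chi^2$ divergence tends to $0$, and the total variation distance does too.

### C.2 Shapley Effects in Example 1

For $|V|\ge k$, let $N_V=\binom{|V|}k$ and $h_{\theta,V}=N_V^{-1/2}\sum_{S\subset V,|S|=k}\theta_Sz^S$. For fixed $z$ and Gaussian $\theta$, the pair $(h_\theta,h_{\theta,V})$ is standard Gaussian with correlation $\sqrt{N_V/N}$. For $V=V_q$, this correlation tends in probability to $\rho=q^{k/2}$.

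Take $T=t(h_{\theta,V})$ in (4.3), where $t$ is bounded and measurable. The term $\mu(\theta)$ and the conditioning on $\mathcal E$ change the mean of the right side by $o(1)$. Thus, for each $q\in(0,1)$,
$$\liminf_p\mathbb E_\pi\mathbb E\,u(V_q)\ge I(t):=\mathbb E\Big[\psi(H)\Big(t(H')-\frac{t(H')^2}2\Big)-t(H')^2\Big],\tag{C.2}$$
where $(H,H')$ has correlation $\rho$. Passing to the limit in the correlation is justified because $\psi$ is bounded and continuous. By (4.2) and Fatou's lemma, we may integrate (C.2) over $q$, choosing $t$ separately for each $q$.

*First choice of $\psi$.* Let $\psi(h)=(\cos h-e^{-1/2})/4$. It takes values in $(-0.41,0.1)$, so it is admissible for all $C\ge2$. Put $\psi_\rho(H')=\mathbb E[\psi(H)|H']$ and $t=\psi_\rho/3$. The second normalized Hermite coefficient of $\psi$ has square $1/(32e)$, so
$$I(t)=\mathbb E\Big[\psi_\rho^2\Big(\frac29-\frac{\psi_\rho}{18}\Big)\Big]\ge\frac{\mathbb E\psi_\rho^2}5\ge\frac{\rho^4}{160e}\ge\frac{q^{2k}}{500}.$$
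Integration gives the bound $1/(500(2k+1))$.

*Second choice of $\psi$.* Let $\beta$ be smooth and even, with $\mathbf 1_{|h|\ge\sqrt D+1}\le\beta(h)\le\mathbf 1_{|h|\ge\sqrt D}$. Then $\mathbb E\beta(H)\ge e^{-D/2-c\sqrt D}$, which exceeds $1/C=e^{1-D}$ for $D$ above an absolute constant $D_0$. For such $D$, the function defined by
$$1+\psi=\frac2C+\Big(1-\frac2C\Big)\frac{\beta}{\mathbb E\beta(H)}$$
is admissible. Let $t(h)=1$ if $|h|>\rho\sqrt D/2$, and $t(h)=-1$ otherwise. Then
$$I(t)=\mathbb E[(1+\psi(H))t(H')]-\mathbb E\,t(H')-1.$$
The Gaussian tail bound gives $-\mathbb E\,t(H')\ge1-4e^{-D\rho^2/8}$.

Write $H'=\rho H+\sqrt{1-\rho^2}\,\xi$. If $|H|\ge\sqrt D$, then $t(H')=-1$ forces $|\xi|\ge\rho\sqrt D/2$. Hence the first term of $I(t)$ is at least $1-4/C-4e^{-D\rho^2/8}$. Since $4/C\le11e^{-D}$,
$$I(t)\ge1-19e^{-Dq^k/8}.$$
We integrate over $q\in(\tau,1)$, and use $u\ge0$ for smaller $q$. With $q=\tau(1+x)$ we have $Dq^k=(1+x)^k\ge kx$, so
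$$\liminf_p\mathbb E_\pi\big[1-Sh_\theta^\star(X^{(1)})\big]\ge1-\tau-19\tau\int_0^\infty e^{-kx/8}dx=1-\tau-\frac{152\,\tau}k.$$

If $D\le D_0$, then $1-\tau=\tau(D^{1/k}-1)\le D_0\tau/k$, and the bound $1-\tau-c\tau/k$ is trivial for $c\ge D_0$. Taking the better of the available choices of $\psi$ proves Lemma 4. ∎
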